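# LINEARIZED PROXIMAL ALGORITHMS NEAR REGULAR SOLUTIONS: CONVERGENCE WITHOUT WEAK SHARP MINIMA AND OPTIMAL ORDERS WITH THEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized proximal algorithm (LPA) for minimizing $h(F(x))$, where $h$ is convex and $F$ is continuously differentiable. Hu, Li and Yang proved local convergence of order $2/p$ under quasi-regularity, a Lipschitz Jacobian and weak sharp minima of order $p\in[1,2]$, with a large stepsize if $p=2$. We show that near a regular solution of the inclusion $F(x)\in\arg\min h$, no growth condition on $h$ and no further smoothness of $F$ are needed. The iterates have finite length for arbitrary stepsizes, and their limit is a solution if the stepsizes are not summable. If, in addition, the stepsizes are bounded away from zero and $h$ has weak sharp minima of order $p$, we determine the optimal order of convergence for every $p\ge1$. For a Lipschitz Jacobian and $1<p<2$, it is $\min\{2,1/(p-1)\}$. Two examples show that both improvements fail if regularity is weakened to quasi-regularity. Under quasi-regularity and a Lipschitz Jacobian, we prove local convergence of the LPA with a line-search or a small stepsize, under an integral growth condition that allows every $p\geq 1$.

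**Key words.** Convex composite optimization, linearized proximal algorithm, regularity condition, weak sharp minima, finite length, feasibility problem

**AMS subject classifications.** Primary, 65K05, 49M37; Secondary, 90C26

## 1. Introduction

This paper is concerned with the convex composite optimization problem

$$\min_{x\in\mathbb R^n} f(x):=h(F(x)), \tag{1.1}$$

in which $h:\mathbb R^m\to\mathbb R$ is convex and attains its minimum, and $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. We normalize $\min h=0$ and write

$$C:=\arg\min h,\qquad X^*:=\{x:F(x)\in C\}.$$

Points of $X^*$ are called solutions. Nonlinear equations, convex inclusions and nonconvex feasibility problems all fit this model. The linearized proximal algorithm (LPA), also called the prox-linear method (see Lewis and Wright [13]), reads as follows.

**Algorithm 1.1.** Choose $x_0\in\mathbb R^n$ and stepsizes $v_k>0$. For $k=0,1,\dots$, set $x_{k+1}=x_k+d_k$, where

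$$d_k:=\arg\min_{d\in\mathbb R^n}\Big\{h(F(x_k)+F'(x_k)d)+\frac1{2v_k}\|d\|^2\Big\}. \tag{1.2}$$

Its local theory grew out of that of the Gauss-Newton method. Burke and Ferris [3] proved quadratic convergence of the latter under two assumptions: $C$ is a set of weak sharp minima for $h$, and the inclusion $F(x)\in C$ is regular. Li and Wang [15] removed the first assumption. This is possible because, near a regular solution, a Gauss-Newton step solves the linearized inclusion exactly and so depends on $h$ only through $C$. An LPA step has no such property.

For the LPA, Hu, Li and Yang [11, Theorem 3.2] obtained local convergence of R-order $2/p$. They assumed that $F'$ is Lipschitz, that the inclusion is quasi-regular, and that $C$ is a set of weak sharp minima of order $p\in[1,2]$. For $p=2$ they also needed a large stepsize. Hu, Li, Wang, Yang and Zhu [10] later covered all $p\ge1$ and reached superlinear and quadratic rates by means of adaptive stepsizes, still under weak sharp minima of order $p$. Marumo, Okuno and Takeda [18] gave a related adaptive method for smooth $h$.

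A second line of work treats the LPA as a descent method, with stepsizes that are small or found by backtracking. Drusvyatskiy and Lewis [7] derived linear convergence from an error bound. Pauwels [20], Lewis and Tian [12], and Tao, Liu and Pan [22] proved convergence of the iterates from tameness or the Kurdyka-Łojasiewicz (KL) inequality, which a convex function need not satisfy [2]. Matsuda and Yamashita [19] proved convergence of an adaptive variant when $h$ is monotone and the components of $F$ are convex, so that $f$ is convex. Bounds on objective values for gradient methods, when $f$ is convex after a change of variables, were given by Fatkhullin, He and Hu [8].

Our main result, Theorem 3.3, does for the LPA what [15] did for the Gauss-Newton method: it removes the weak sharp minima assumption. Near a regular solution, the LPA has finite length for every convex $h$, every $C^1$ map $F$ and every stepsize sequence. Its limit is a solution whenever $\sum v_k=\infty$. The objective may be nonconvex and may fail the KL inequality, and the iteration need not decrease it. We know of no earlier convergence theorem for the LPA in this generality.

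We also determine the rates near a regular solution (Theorems 3.5 and 3.6). For a constant stepsize $v$ and a Lipschitz Jacobian, they compare with [11] as follows.

| Growth of $h$ | [11], quasi-regular case | This paper, regular case, any $v>0$ |
|---|---|---|
| $1\le p\le 3/2$ | R-order $2/p$ | Q-quadratic |
| $3/2<p<2$ | R-order $2/p$ | Q-order $1/(p-1)$ |
| $p=2$ | linear for large $v$ | linear |
| $p>2$ | not covered | $\Vert x_k-x^*\Vert=O(k^{-1/(p-2)})$ |
| none | not covered | finite length and $f(x_k)=o(1/k)$ |

The exponents in the last column are optimal, and the order exceeds $2/p$ for every $p\in(1,2)$. When $F$ is the identity, the LPA is the proximal point algorithm. In that case such rates go back to Luque [16] and Güler [9], and finite length is due to Daniilidis, David, Durand-Cartagena and Lemenant [4].

Regularity is the hypothesis of [3] and of [11, Theorem 3.4]. It is stronger than the quasi-regularity used in [11, Theorem 3.2], and we prove that some such strengthening is unavoidable. Under quasi-regularity the order $2/p$ can be exact (Proposition 3.8), and without a growth condition the LPA can diverge (Proposition 3.9). The growth condition of [11] can nevertheless be weakened considerably under quasi-regularity, provided a line-search or a small stepsize is used (Theorem 3.7).

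Section 2 contains the regularity notions and a length estimate for polygonal lines. Section 3 gives the convergence analysis and the counterexamples. Section 4 treats systems of inequalities.

## 2. Notation and Preliminary Results

Norms are Euclidean, and $\mathbf B(x,\delta)$ is the open ball with center $x$ and radius $\delta$. The negative polar of a set $Z$ is $Z^\ominus:=\{\lambda:\langle\lambda,z\rangle\le0\text{ for all }z\in Z\}$. We write $F\in C_L^{1,1}(U)$ if $F'$ is $L$-Lipschitz on $U$, and set

$$\ell_x(u):=F(x)+F'(x)(u-x),\qquad D(x):=\{d:F(x)+F'(x)d\in C\},$$

$$C_t:=\{y:h(y)\le t\}\quad(t\ge0).$$

**Definition 2.1.** *Let $p\ge1$ and $\eta>0$. We call $C$ a set of local weak sharp minima of order $p$ for $h$ at $\bar y\in C$, with modulus $\eta$, if $h(y)\ge\eta\operatorname{dist}^p(y,C)$ for all $y$ near $\bar y$.*

The next definition concerns the inclusion $F(x)\in C$. Item (a) comes from [3], item (b) is its quantitative form, and item (c) comes from Li and Ng [14], in the form used in [11].

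**Definition 2.2.** *Let $U\subseteq\mathbb R^n$ be an open ball and let $\beta>0$.*

(a) *A point $\bar x$ is regular if $\ker F'(\bar x)^\top\cap(C-F(\bar x))^\ominus=\{0\}$.*

(b) *The regularity condition holds on $U$ with constant $\beta$ if*

$$\|\lambda\|\le\beta\|F'(x)^\top\lambda\|\quad\text{for all }x,u\in U\text{ and }\lambda\in(C-\ell_x(u))^\ominus. \tag{2.1}$$

(c) *The quasi-regularity condition holds on $U$ with constant $\beta$ if $\operatorname{dist}(0,D(x))\le\beta\operatorname{dist}(F(x),C)$ for all $x\in U$.*

**Lemma 2.3.** *If $\bar x$ is regular, then the regularity condition holds on some ball centered at $\bar x$, with some constant.*

*Proof.* Otherwise there are $x_j,u_j\to\bar x$ and unit vectors $\lambda_j\in(C-\ell_{x_j}(u_j))^\ominus$ with $F'(x_j)^\top\lambda_j\to0$. Any cluster point of $\{\lambda_j\}$ is then a unit vector in $\ker F'(\bar x)^\top\cap(C-F(\bar x))^\ominus$. □

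The following is a form of Robinson's error bound [21]. We include the standard variational proof because we need the same constant for all levels $t$.

**Lemma 2.4.** *Suppose that the regularity condition holds on $U$ with constant $\beta$. Let $G=F$, or $G=\ell_x$ for some $x\in U$. Let $u\in U$, $t\ge0$ and $r:=\beta\operatorname{dist}(G(u),C_t)$. If $U$ contains the closed ball of radius $r$ about $u$, then there is $w$ with $G(w)\in C_t$ and $\|w-u\|\le r$.*

*Proof.* For $\beta'>\beta$, let $w$ minimize the coercive function $\operatorname{dist}(G(\cdot),C_t)+\|\cdot-u\|/\beta'$. Then $\|w-u\|\le r\beta'/\beta$, so $w\in U$ when $\beta'$ is close to $\beta$.

Suppose that $G(w)\notin C_t$. Then $\operatorname{dist}(\cdot,C_t)$ is differentiable at $G(w)$. Its gradient $\lambda$ is a unit vector in $(C_t-G(w))^\ominus\subseteq(C-G(w))^\ominus$. Minimality of $w$ gives $\|G'(w)^\top\lambda\|\le1/\beta'$, contrary to (2.1). Hence $G(w)\in C_t$. Now let $\beta'\downarrow\beta$ and take a cluster point. □

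Our geometric tool bounds the length of a polygonal line whose later vertices lie almost ahead of each step. The last two steps of its proof adapt the argument of Daniilidis, Deville and Durand-Cartagena [5, Section 3] for $\lambda$-curves. That argument belongs to the width method of Manselli and Pucci [17]; see also [4], and [6] for a Riemannian version. We fix the dimensional constants

$$c:=\frac1{\sqrt{2n+2}},\qquad \Lambda:=\frac{24}{c}\Big(1+\frac4c\Big)^n,\qquad \kappa:=\frac1{8n\Lambda^2},\qquad \theta:=\frac{\kappa}{3\Lambda}. \tag{2.2}$$

Note that $\theta\le\theta\Lambda\le1/24$.

**Lemma 2.5.** *Let $u_0,\dots,u_N\in\mathbb R^n$, and put $d_k:=u_{k+1}-u_k$ and $S(i,j):=\sum_{k=i}^{j-1}\|d_k\|$. Suppose that*

$$\langle d_k,u_j-u_{k+1}\rangle\ge-\kappa\|d_k\|S(k,j)\quad\text{for all }0\le k<j\le N. \tag{2.3}$$

*Then $S(0,N)\le\Lambda\|u_N-u_0\|$.*

*Proof.* We use induction on $N$, the case $N\le1$ being trivial. Let $N\ge2$. Condition (2.3) passes to blocks of consecutive points, so $S(i,j)\le\Lambda\|u_j-u_i\|$ whenever $0\le j-i<N$.

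*Step 1: a rough bound.* Put $a=\|d_0\|$ and $b=\|u_N-u_1\|$. Then $S(0,N)\le\Lambda(a+b)$, and (2.3) gives

$$\|u_N-u_0\|^2\ge a^2+b^2-2\kappa\Lambda a(a+b)\ge\tfrac14(a+b)^2.$$

Therefore

$$S(i,j)\le2\Lambda\|u_j-u_i\|\quad\text{for all }0\le i\le j\le N. \tag{2.4}$$

*Step 2: angles between chords.* For $k<j$, (2.3) and (2.4) yield

$$\|u_j-u_{k+1}\|^2=\|u_j-u_k\|^2-\|d_k\|^2-2\langle d_k,u_j-u_{k+1}\rangle\le\big(\|u_j-u_k\|+2\kappa\Lambda\|d_k\|\big)^2.$$

Take square roots, sum over consecutive indices and use (2.4) again. With $\alpha:=4\kappa\Lambda^2=1/(2n)$, this gives

$$\|u_j-u_i\|\le\|u_j-u_k\|+\alpha\|u_i-u_k\|\quad\text{for }k\le i\le j. \tag{2.5}$$

Since $\alpha\le1/2$, the triangle inequality and (2.5) imply

$$\|u_i-u_k\|\le4\|u_j-u_k\|\quad\text{for }k\le i\le j. \tag{2.6}$$

Squaring (2.5), we also obtain

$$\langle u_i-u_k,u_j-u_k\rangle\ge-\alpha\|u_i-u_k\|\,\|u_j-u_k\|\quad\text{for }k\le i\le j. \tag{2.7}$$

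*Step 3: summing widths.* Let $\Xi$ be a $(c/2)$-net of the unit sphere with $|\Xi|\le(1+4/c)^n$. For $\xi\in\Xi$, the number $m_k(\xi):=\min_{k\le j\le N}\langle\xi,u_j\rangle$ is nondecreasing in $k$.

Fix $k$ with $d_k\ne0$. By (2.6), $\|u_j-u_k\|\ge\|d_k\|/4$ for $j>k$. Let $q$ be the point of least norm in the convex hull of the unit vectors $w_j:=(u_j-u_k)/\|u_j-u_k\|$, $j>k$. By Carathéodory's theorem, $q$ is a convex combination of at most $n+1$ of them. If the weights are $\pi_j$, then (2.7) gives

$$\|q\|^2\ge(1+\alpha)\sum_j\pi_j^2-\alpha\ge\frac{1-n\alpha}{n+1}=c^2.$$

Moreover, $\langle q,w_j\rangle\ge\|q\|^2$ for all $j>k$. Choose $\xi\in\Xi$ within $c/2$ of $q/\|q\|$. Then $\langle\xi,w_j\rangle\ge c/2$ for all $j>k$, and hence $m_{k+1}(\xi)-m_k(\xi)\ge c\|d_k\|/8$. Summing over $k$, and using (2.5) and (2.6), we get

$$\frac c8S(0,N)\le\sum_{\xi\in\Xi}\big(m_N(\xi)-m_0(\xi)\big)\le|\Xi|\max_i\|u_N-u_i\|\le3|\Xi|\,\|u_N-u_0\|.$$

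By (2.2), this closes the induction. □

We shall also use a familiar fact about sequences.

**Lemma 2.6.** *Let $\mu,b>0$. If $0\le a_{k+1}\le a_k-\mu a_k^{1+b}$ for all large $k$, then $a_k=O(k^{-1/b})$.*

*Proof.* As long as $a_{k+1}>0$, convexity of $t\mapsto t^{-b}$ gives $a_{k+1}^{-b}\ge a_k^{-b}+b\mu$. □

## 3. Linearized Proximal Algorithms and Convergence Analysis

If $d_k=0$, then all later steps vanish, so we may regard every sequence of iterates as infinite. Throughout this section,

$$z_k:=F(x_k)+F'(x_k)d_k,\qquad t_k:=h(z_k),\qquad\rho_k:=\operatorname{dist}(x_k,X^*).$$

The optimality condition for (1.2) provides a multiplier $\lambda_k$ with

$$\lambda_k\in\partial h(z_k),\qquad d_k=-v_kF'(x_k)^\top\lambda_k. \tag{3.1}$$

Comparing $d_k$ with the points of $D(x_k)$ in (1.2) gives, as in [11, Lemma 3.1],

$$\|d_k\|\le\operatorname{dist}(0,D(x_k)). \tag{3.2}$$

### 3.1. Convergence without Weak Sharp Minima

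Regularity bounds the multiplier by the step. As a result, the error terms in the next lemma involve neither $h$ nor $v_k$.

**Lemma 3.1.** *Suppose that the regularity condition holds on $U$ with constant $\beta$, and let $x_k,x_{k+1}\in U$ be consecutive iterates of Algorithm 1.1. Then*

$$v_k\|\lambda_k\|\le\beta\|d_k\|. \tag{3.3}$$

*If $w\in\mathbb R^n$ and $\varepsilon\ge0$ satisfy $\beta\|F(w)-\ell_{x_k}(w)\|\le\varepsilon\|w-x_k\|$, then*

$$\langle d_k,w-x_{k+1}\rangle\ge v_k(t_k-f(w))-\varepsilon\|d_k\|\,\|w-x_k\|, \tag{3.4}$$

$$\|x_{k+1}-w\|^2+\|d_k\|^2+2v_k(t_k-f(w))\le\|x_k-w\|^2+2\varepsilon\|d_k\|\,\|x_k-w\|. \tag{3.5}$$

*Proof.* We have $\partial h(z_k)\subseteq(C-z_k)^\ominus$ and $z_k=\ell_{x_k}(x_{k+1})$. Thus (3.3) follows from (2.1) and (3.1). The subgradient inequality gives

$$f(w)-t_k\ge\langle\lambda_k,F'(x_k)(w-x_{k+1})\rangle+\langle\lambda_k,F(w)-\ell_{x_k}(w)\rangle.$$

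Multiplying by $v_k$ and using (3.1) and (3.3), we obtain (3.4). Expanding $\|w-x_k\|^2=\|(w-x_{k+1})+d_k\|^2$ then gives (3.5). □

Neither $f(x_k)$ nor $t_k$ need be monotone, so (3.4) does not directly compare a step with the later iterates. We get around this by induction: once the lowest model value in a block of iterations has been reached, the rest of the block is very short.

**Proposition 3.2.** *Suppose that the regularity condition holds on $U=\mathbf B(\bar x,\delta)$ with constant $\beta$, and that*

$$\beta\|F'(x)-F'(u)\|\le\theta\quad\text{for all }x,u\in U. \tag{3.6}$$

*Let $x_0,\dots,x_N\in\mathbf B(\bar x,\delta/2)$ be generated by Algorithm 1.1 with arbitrary stepsizes. If $w\in U$ satisfies $f(w)\le t_k$ for all $k<N$, then*

$$\sum_{k=0}^{N-1}\|d_k\|+\|w-x_N\|\le\Lambda\|w-x_0\|, \tag{3.7}$$

$$\|x_N-w\|\le(1+\theta\Lambda)\|x_0-w\|. \tag{3.8}$$

*Proof.* By (3.6),

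$$\beta\|F(u)-\ell_x(u)\|\le\theta\|u-x\|\quad\text{for all }x,u\in U. \tag{3.9}$$

Hence Lemma 3.1 applies with $\varepsilon=\theta$ to every point of $U$.

We prove (3.7) by induction on $N$, for all initial points, stepsizes and points $w$ at once. The case $N=0$ is trivial. For $N\geq1$, it suffices to verify (2.3) for the points $x_0,\dots,x_N,w$, indexed by $0,\dots,N+1$.

If $j=k+1$, there is nothing to check. If $k<N$ and $j=N+1$, then (2.3) follows from (3.4), because $\|w-x_k\|\le S(k,N+1)$ and $\theta\le\kappa$.

Now let $k<j\le N$, and choose $i\in\{k,\dots,j-1\}$ for which $t_i$ is smallest. Since $z_i\in C_{t_i}$, (3.9) gives

$$\beta\operatorname{dist}(F(x_{i+1}),C_{t_i})\le\theta\|d_i\|<\delta/2.$$

By Lemma 2.4, there is $w'\in U$ with

$$f(w')\le t_i,\qquad\|w'-x_{i+1}\|\le\theta\|d_i\|.$$

The block $x_{i+1},\dots,x_j$ has fewer than $N$ steps, and $f(w')\le t_l$ for $i<l<j$. The induction hypothesis therefore yields

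$$\|w'-x_j\|\le\Lambda\theta\|d_i\|\le\Lambda\theta S(k,j).$$

We also have $f(w')\le t_k$ and $\|w'-x_k\|\le2S(k,j)$. Applying (3.4) to $w'$, we conclude that

$$\langle d_k,x_j-x_{k+1}\rangle\ge\langle d_k,w'-x_{k+1}\rangle-\|d_k\|\,\|w'-x_j\|\ge-(2+\Lambda)\theta\|d_k\|S(k,j).$$

Since $(2+\Lambda)\theta\le\kappa$, condition (2.3) holds, and Lemma 2.5 gives (3.7).

Finally, (3.5) implies $\|x_{k+1}-w\|\le\|x_k-w\|+\theta\|d_k\|$ for $k<N$. Summing and using (3.7) gives (3.8). □

We can now state the main theorem. Like [11, Theorem 3.2], it does not assume in advance that a solution exists.

**Theorem 3.3.** *Suppose that the regularity condition holds on $U=\mathbf B(\bar x,\delta)$ with constant $\beta$, and that*

(a) *$\beta\|F'(x)-F'(u)\|\le\theta$ for all $x,u\in U$;*

(b) *$\operatorname{dist}(F(\bar x),C)<\delta/(8\beta)$.*

*Let $\{x_k\}$ be generated by Algorithm 1.1, with arbitrary stepsizes, from a point $x_0$ in the neighborhood*

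$$N(\bar x):=\{x:\|x-\bar x\|+4\beta\operatorname{dist}(F(x),C)<\delta/2\}$$

*of $\bar x$. Then $X^*\neq\emptyset$, and $\{x_k\}$ stays in $\mathbf B(\bar x,\delta/2)$ and converges to a point $x^*$. Moreover,*

$$\sum_{i=k}^\infty\|d_i\|\le\Lambda\rho_k\quad\text{and}\quad\|x_k-x^*\|\le3\rho_k\quad\text{for all }k, \tag{3.10}$$

*and $\sum_kv_kt_k\le\rho_0^2$. If $\sum_kv_k=\infty$, then $F(x^*)\in C$.*

*Proof.* Write $U':=\mathbf B(\bar x,\delta/2)$. By Lemma 2.4, $X^*\ne\emptyset$ and $\rho_0\le\beta\operatorname{dist}(F(x_0),C)$. Hence

$$\|x_0-\bar x\|+4\rho_0<\delta/2. \tag{3.11}$$

Let $w_k$ be a point of $X^*$ nearest to $x_k$. By (3.11), $w_0\in U'$.

Suppose that $x_0,\dots,x_N\in U'$. By (3.8), $\|x_N-w_0\|\le(1+\theta\Lambda)\rho_0$. By (3.9),

$$\beta\operatorname{dist}(\ell_{x_N}(w_0),C)\le\theta\|w_0-x_N\|<\delta/2.$$

Lemma 2.4, with $G=\ell_{x_N}$, gives a point $u$ with $u-x_N\in D(x_N)$ and $\|u-w_0\|\le\theta\|w_0-x_N\|$. Thus $\|d_N\|\le(1+\theta)\|w_0-x_N\|$ by (3.2), and

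$$\|x_{N+1}-x_0\|\le\rho_0+(2+\theta)(1+\theta\Lambda)\rho_0\le4\rho_0.$$

By (3.11), $x_{N+1}\in U'$. So the whole sequence lies in $U'$, and $\rho_k\le\|x_k-w_0\|\le2\rho_0<\delta/4$. In particular, $w_k\in U$ for every $k$.

Apply Proposition 3.2 to the iterates starting from $x_k$, with $w=w_k$. By (3.7), the first estimate in (3.10) holds, so the sequence converges to some $x^*$. By (3.8), $\|x^*-w_k\|\le2\rho_k$, which gives the second estimate.

Summing (3.5) with $w=w_0$ and $\varepsilon=\theta$, we obtain

$$2\sum_kv_kt_k\le\rho_0^2+4\theta\rho_0\sum_k\|d_k\|\le(1+4\theta\Lambda)\rho_0^2\le2\rho_0^2.$$

Since $d_k\to0$, we have $z_k\to F(x^*)$ and $t_k\to f(x^*)$. If $\sum v_k=\infty$, it follows that $f(x^*)=0$. □

**Corollary 3.4.** *Let $\bar x\in X^*$ be regular. Then the assumptions of Theorem 3.3 hold for some $\beta$ and all sufficiently small $\delta$. In particular, every sequence of Algorithm 1.1 with $x_0$ near $\bar x$ and $\sum v_k=\infty$ has finite length and converges to a solution. Any sequence of Algorithm 1.1 that has $\bar x$ as a cluster point has finite length and converges to $\bar x$.*

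*Proof.* Lemma 2.3 gives the regularity condition, and it persists on smaller balls. Assumption (a) holds for small $\delta$ by continuity of $F'$, and (b) is trivial. For the last assertion, apply Theorem 3.3 from an iterate that lies in $N(\bar x)$. □

**Remark 3.1.** The neighborhood $N(\bar x)$ does not depend on the stepsizes, and it depends on $h$ only through $C$. So any adaptive rule for $v_k$ is allowed. By contrast, the neighborhood in [11, Theorem 3.2] depends on $p$, $\eta$ and $v$. The price is that $\theta$ and $\Lambda$ depend on $n$. We have not tried to optimize them.

### 3.2. Convergence Rates

Weak sharp minima now serve only to determine the speed of convergence. We read $1/(p-1)$ as $+\infty$ when $p=1$.

**Theorem 3.5.** *In the setting of Theorem 3.3, let $v:=\inf_kv_k>0$. Suppose that $C$ is a set of local weak sharp minima of order $p\ge1$ for $h$ at $F(x^*)$, with modulus $\eta$.*

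(i) *If $p<2$, then $x_k\to x^*$ Q-superlinearly. If, in addition, $F'$ is Hölder continuous near $x^*$ with exponent $\nu\in(0,1]$, then*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q),\qquad q:=\min\Big\{1+\nu,\frac1{p-1}\Big\}.$$

(ii) *If $p=2$, then $x_k\to x^*$ R-linearly, and*

$$\rho_{k+1}\le\Big(\frac1{1+\eta v/\beta^2}+o(1)\Big)\rho_k.$$

(iii) *If $p>2$, then $\|x_k-x^*\|=O(k^{-1/(p-2)})$.*

*Proof.* By Theorem 3.3, $x^*\in X^*$ and

$$\rho_k\le\|x_k-x^*\|\le3\rho_k. \tag{3.12}$$

Let $w_k$ be as in the proof of that theorem. Inequality (3.5), with $w=w_k$ and $\varepsilon=\theta$, shows that $\|d_k\|\le2\rho_k$. Put

$$e_k:=\operatorname{dist}(z_k,C),\qquad\varepsilon_k:=\beta\max_{\|x-x_k\|\le2\rho_k}\|F'(x)-F'(x_k)\|.$$

Then $\varepsilon_k\to0$, and $\varepsilon_k=O(\rho_k^\nu)$ in the Hölder case. From now on $k$ is large. Lemma 2.4 gives

$$\rho_{k+1}\le\beta\operatorname{dist}(F(x_{k+1}),C)\le\beta e_k+\varepsilon_k\|d_k\|. \tag{3.13}$$

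The growth assumption and the subgradient inequality give $\eta e_k^p\le t_k\le\|\lambda_k\|e_k$. By (3.3),

$$\eta v\,e_k^{p-1}\le\beta\|d_k\|\quad\text{whenever }e_k>0. \tag{3.14}$$

(i) If $p=1$, then (3.14) forces $e_k=0$ for large $k$, so $\rho_{k+1}\le2\varepsilon_k\rho_k$. If $1<p<2$, then

$$\rho_{k+1}\le\beta\Big(\frac{2\beta\rho_k}{\eta v}\Big)^{1/(p-1)}+2\varepsilon_k\rho_k.$$

In both cases the assertions follow from (3.12).

(ii) Let $\mu:=\eta v/\beta^2$ and $a_k:=\max\{\rho_{k+1}-2\varepsilon_k\rho_k,0\}$. By (3.13), $\beta e_k\ge a_k$. Hence $v_kt_k\ge\mu a_k^2$, and $\|d_k\|\ge\mu a_k$ by (3.14). Now (3.5), with $w=w_k$ and $\varepsilon=\varepsilon_k$, gives

$$(1+\mu)^2a_k^2\le\rho_{k+1}^2+\|d_k\|^2+2v_kt_k\le(1+4\varepsilon_k)\rho_k^2.$$

This proves the estimate, and R-linear convergence follows from (3.12).

(iii) Let $T_k:=\sum_{i\ge k}\|d_i\|$. Since $1/(p-1)<1$, estimates (3.10), (3.13) and (3.14) give a constant $M$ such that

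$$T_k\le\|d_k\|+\Lambda\rho_{k+1}\le M\|d_k\|^{1/(p-1)}.$$

Thus $T_{k+1}\le T_k-(T_k/M)^{p-1}$. Since $\|x_k-x^*\|\le T_k$, Lemma 2.6 completes the proof. □

With no growth assumption at all, the objective values still have the rate that Güler [9] found for the proximal point algorithm.

**Theorem 3.6.** *In the setting of Theorem 3.3, let $v_k\equiv v$ and $F\in C_L^{1,1}(U)$. Then $f(x_k)=o(1/k)$.*

*Proof.* Put $a=\|d_k\|$ and $b=\|d_{k+1}\|$. We have

$$z_{k+1}-z_k=F'(x_{k+1})d_{k+1}+(F(x_{k+1})-z_k),\qquad\|F(x_{k+1})-z_k\|\le\tfrac L2a^2.$$

Monotonicity of $\partial h$, together with (3.1) and (3.3), yields

$$0\le v\langle\lambda_{k+1}-\lambda_k,z_{k+1}-z_k\rangle\le-b^2+ab+\beta La^2b+\tfrac12\beta La^2(a+b).$$

If $b>a$, this gives $b\le a(1+2\beta La)$. The same bound is trivial if $b\le a$. By (3.10), it follows that $\|d_k\|\le M\|d_i\|$ for all $i\le k$, where $M:=\exp(2\beta L\Lambda\rho_0)$. Consequently,

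$$\frac k2\|d_k\|\le M\sum_{i\ge k/2}\|d_i\|\to0.$$

Finally, $t_k\le\|\lambda_k\|\operatorname{dist}(z_k,C)=O(\|d_k\|)$ by (3.3). Since $h$ is locally Lipschitz, $f(x_{k+1})\le t_k+O(\|d_k\|^2)=o(1/k)$. □

**Remark 3.2.** The exponents in Theorems 3.5 and 3.6 cannot be improved. Take $n=m=1$, $v_k\equiv v$ and a small $x_0>0$.

(a) Let $F(x)=x$ and $h(y)=|y|^p/p$ with $p>1$. Then $x_k=x_{k+1}+vx_{k+1}^{p-1}$. For $p<2$ this gives $x_{k+1}\sim(x_k/v)^{1/(p-1)}$, and for $p=2$ the convergence is exactly linear. For $p>2$ we have $x_{k+1}^{2-p}-x_k^{2-p}\to(p-2)v$. Hence $x_k$ is of exact order $k^{-1/(p-2)}$, and $f(x_k)$ is of exact order $k^{-p/(p-2)}$. The exponent $p/(p-2)$ tends to $1$ as $p\to\infty$.

(b) Let $F(x)=x+|x|^{1+\nu}$ and $h(y)=|y|$, which has local weak sharp minima of every order. Near $0$ the LPA is Newton's method, and $x_{k+1}\sim\nu x_k^{1+\nu}$.

### 3.3. Globalized LPA under Quasi-regularity

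Under quasi-regularity alone, (3.3) may fail, and we rely on descent instead. We use the line-search version of the LPA from [11, Algorithm 3.2].

**Algorithm 3.1.** Choose $\sigma,\gamma\in(0,1)$, $v>0$ and $x_0\in\mathbb R^n$. Compute $d_k$ from (1.2) with $v_k=v$, and put $\Delta_k:=f(x_k)-t_k-\|d_k\|^2/(2v)$. Set $x_{k+1}=x_k+\tau_kd_k$, where $\tau_k$ is the largest $\tau\in\{1,\gamma,\gamma^2,\dots\}$ such that $f(x_k+\tau d_k)\le f(x_k)-\sigma\tau\Delta_k$.

Growth will be measured by a concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and

$$\Psi(s):=\int_0^s\frac{\psi(t)}t\,dt<\infty. \tag{3.15}$$

Bolte, Daniilidis, Ley and Mazet [2] used this integral condition to obtain the KL inequality for convex functions, and the proof below is an argument of KL type. The choice $\psi(s)=(s/\eta)^{1/p}$ corresponds to weak sharp minima of order $p$. The condition also allows $\psi(s)=(\log(1/s))^{-a}$ near $0$, for any $a>1$.

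**Theorem 3.7.** *Suppose that the quasi-regularity condition holds on $U=\mathbf B(\bar x,\delta)$ with constant $\beta$, and that $F\in C_L^{1,1}(U)$. Let $K$ be a Lipschitz constant of $h$ on $\{\ell_x(u):x,u\in U\}$. Let $\psi$ be as above, and suppose that*

(a) *$\operatorname{dist}(F(x),C)\le\psi(f(x))$ for all $x\in U$;*

(b) *$\|x_0-\bar x\|+\frac{2\beta}\sigma\Psi(f(x_0))<\delta$.*

*Then, for every $v>0$, the sequence of Algorithm 3.1 has finite length and converges to some $x^*\in X^*$. If $\psi(s)=(s/\eta)^{1/p}$, the convergence is R-linear for $p=2$, and $\|x_k-x^*\|=O(k^{-1/(p-2)})$ for $p>2$. If $vKL\le1$, then $\tau_k\equiv1$, so the same conclusions hold for Algorithm 1.1 with $v_k\equiv v$.*

*Proof.* Write $f_k:=f(x_k)$ and $R_k:=\operatorname{dist}(0,D(x_k))$. The ratio $\psi(s)/s$ is nonincreasing, so $\psi\le\Psi$. Suppose that (b) holds with $x_k$ in place of $x_0$. We may assume that $f_k>0$, since otherwise the sequence is constant from $x_k$ on. By (3.2),

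$$\|d_k\|\le R_k\le\beta\psi(f_k)\le\beta\Psi(f_k).$$

Hence $R_k<\delta$, and the segment $[x_k,x_k+d_k]$ lies in $U$. For $\tau\in(0,1]$, convexity of $h$ gives

$$f(x_k+\tau d_k)\le f_k-\tau\Delta_k-\frac{\tau(1-\tau vKL)}{2v}\|d_k\|^2. \tag{3.16}$$

Since $\Delta_k\ge0$, we get $\tau_k\ge\tau_*:=\min\{1,\gamma/(vKL)\}$, and $\tau_k=1$ if $vKL\le1$.

Let $\tilde d$ be the point of least norm in $D(x_k)$. The vector $-d_k/v$ is a subgradient of $d\mapsto h(F(x_k)+F'(x_k)d)$ at $d_k$. Testing it at $0$ and at $\tilde d$ gives

$$\Delta_k\ge\frac{\|d_k\|^2}{2v},\qquad f_k-\Delta_k\le\frac{\|d_k\|(2R_k-\|d_k\|)}{2v}.$$

Together these imply $\|d_k\|f_k\le2R_k\Delta_k$. Therefore

$$\|x_{k+1}-x_k\|\le\frac{2\beta}\sigma\,\frac{\psi(f_k)}{f_k}\,(f_k-f_{k+1})\le\frac{2\beta}\sigma\big(\Psi(f_k)-\Psi(f_{k+1})\big).$$

So (b) passes to $x_{k+1}$. By induction, the sequence has finite length, and its limit satisfies $\|x_k-x^*\|\le\frac{2\beta}\sigma\Psi(f_k)$.

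Next compare $d_k$ in (1.2) with $s\tilde d$, where $s:=\min\{1,vf_k/R_k^2\}$. This gives $\Delta_k\ge sf_k-s^2R_k^2/(2v)\ge sf_k/2$, and so

$$f_{k+1}\le f_k-\frac{\sigma\tau_*}2f_k\min\Big\{1,\frac{vf_k}{R_k^2}\Big\}.$$

Since $R_k<\delta$, we obtain $f_k\to0$ and $x^*\in X^*$.

If $\psi(s)=(s/\eta)^{1/p}$ with $p\ge2$, the last display yields $f_{k+1}\le f_k-\mu f_k^{2-2/p}$ for some $\mu>0$. Thus $f_k$ decays geometrically if $p=2$. If $p>2$, Lemma 2.6 gives $f_k=O(k^{-p/(p-2)})$. The stated rates follow because $\Psi=p\psi$. □

### 3.4. Counterexamples under Quasi-regularity

Both examples have $n=m=2$, $x=(r,s)$, $F(x)=(r,g(r,s))$ and $C=\{0\}\times(-\infty,0]$. In particular, $\operatorname{dist}(F(x),C)\ge|r|$. We denote by $(r_+,s_+)$ the LPA iterate that follows $(r,s)$.

The first example shows that the order in [11, Theorem 3.2] is optimal under the hypotheses of that theorem.

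**Proposition 3.8.** *Let $1<p<2$ and $v>0$. There are a quadratic map $F$ and a convex function $h$ with the following properties. The quasi-regularity condition holds near $0\in X^*$, and $C$ is a set of local weak sharp minima of order $p$ at $F(0)$. Some sequence of Algorithm 1.1 with $v_k\equiv v$ converges to $0$, with $\|x_{k+1}\|/\|x_k\|^{2/p}$ bounded between two positive constants.*

*Proof.* Let $a:=v+1$, $g(r,s):=rs-ar^2$ and $h(y):=\max\{|y_1|^p,y_2\}$. Then $h\ge\frac12\operatorname{dist}^p(\cdot,C)$ on the unit ball. Quasi-regularity holds because $(-r,-ar)\in D(r,s)$.

Let $r_0>0$ be small, and suppose that

$$0<r\le r_0,\qquad0\le s\le2vr. \tag{3.17}$$

Put $b:=2ar-s\in[2r,2ar]$. The linearization of $g$ at $(r,s)$ is $ar^2-br_++r(s_+-s)$. By (3.1), a point with $r_+>0$ is the next iterate if, for some $\mu\in[0,1]$,

$$r-r_+=v\big(\mu pr_+^{p-1}-(1-\mu)b\big),\qquad s_+=s-v(1-\mu)r,\qquad r_+^p=(1+v\mu)r^2-br_+.$$

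The third equation says that both terms of the maximum are active. The first equation means that

$$\mu=\frac{(r-r_+)/v+b}{pr_+^{p-1}+b}.$$

Uniformly on the range $r^2/2\le r_+^p\le2r^2$, we have $r_+<r/2$, $0<\mu=O(r^{2/p-1})$ and $br_+=o(r^2)$. For small $r_0$, the intermediate value theorem therefore gives a solution of the third equation in this range, with $\mu\in(0,1)$. Hence (3.17) implies

$$r^2/2\le r_+^p\le2r^2,\qquad 0<r_+<r/2. \tag{3.18}$$

Moreover, $s=0$ implies $s_+<0$, and $s=2vr$ implies $s_+>2vr_+$.

Consider the initial points $(r_0,s_0)$ with $s_0\in I:=[0,2vr_0]$. Let $I_-$ be the set of $s_0$ for which the first violation of (3.17) has the form $s_k<0$. Let $I_+$ be the set for which it has the form $s_k>2vr_k$. These sets are disjoint, and each contains an endpoint of $I$.

Both are open in $I$. Indeed, if $s_0\in I_-$ and the violation occurs at step $k$, then $s_i<2vr_i$ for all $i<k$, and $s_k<0$. These strict inequalities persist for nearby $s_0$, because the iteration map is continuous. The argument for $I_+$ is symmetric.

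Since $I$ is connected, some $s_0$ lies in neither set. Its orbit satisfies (3.17) and (3.18) for all $k$, which proves the claim. □

The second example shows that Corollary 3.4 fails at quasi-regular points, and that (3.15) cannot be dropped from Theorem 3.7. Among positive multiples of $(\log(1/s))^{-a}$, the threshold $a>1$ is therefore exact. The construction is related to the spiral examples for gradient descent discussed in [1].

**Proposition 3.9.** *There are a $C^\infty$ map $F$ and a convex function $h$ with the following properties. The quasi-regularity condition holds near $0\in X^*$, and*

$$\operatorname{dist}(y,C)\le\frac{\sqrt2}{\log(1/h(y))}\quad\text{for all }y\notin C\text{ near }F(0).$$

*For every constant stepsize $v>0$, Algorithms 1.1 and 3.1 generate unbounded sequences from some initial points arbitrarily close to $0$.*

*Proof.* Let $\phi(0)=0$ and $\phi(t)=e^{-1/t}$ on $(0,\frac12]$, and extend $\phi$ by its tangent line for $t>\frac12$. Then $h(y):=\max\{\phi(|y_1|),y_2\}$ is convex and $1$-Lipschitz. It satisfies $h(y)\ge\phi(\operatorname{dist}(y,C)/\sqrt2)$, which gives the growth estimate.

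Choose a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $[-1,2]$ and $\chi(\omega+4)=\chi(\omega)+4$. The function $a(\omega):=e^{\chi(\omega)-\omega}$ is $4$-periodic, has a minimum $a_0>0$, and satisfies $a+a'\ge0$. Define $g(0,s):=0$ and, for $r\ne0$,

$$g(r,s):=\exp\big(-a(\omega)/|r|\big),\qquad\omega:=-\log|r|-s.$$

Then $g$ is $C^\infty$, and all its derivatives tend to $0$ as $r\to0$, uniformly in $s$.

To check quasi-regularity, let $0<|r|\le a_0/2$ and $d=(-r,e)$. Then

$$g+\langle\nabla g,d\rangle=g\cdot\Big(1-\frac{a+a'}{|r|}+\frac{ea'}{|r|}\Big).$$

If $a+a'\ge|r|$, this is nonpositive for $e=0$. Otherwise $a'\le-a_0/2$, and it is nonpositive for $e=2|r|/a_0$. So quasi-regularity holds near $0$ with $\beta=1+2/a_0$.

Now let $r>0$ and $\omega\in[0,1]$, with $s$ large. Near such a point, $g(r,s)=G(s):=\exp(-e^s)$. The function $G$ is decreasing and convex for $s\ge0$. By (3.1), $0<r_+\le r$ and

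$$r_+=r-v\mu\phi'(r_+),\qquad s_+=s+v(1-\mu)|G'(s)| \tag{3.19}$$

for some $\mu\in[0,1]$. Here $\mu>0$ only if the first term of the maximum is active, and $\mu<1$ only if the second is. We claim that $\omega_+:=-\log r_+-s_+$ again lies in $[0,1]$.

*Lower bound.* If $\mu=1$, then $\omega_+\ge\omega\ge0$. If $\mu<1$, then $\phi(r_+)\le G(s)+G'(s)(s_+-s)\le G(s_+)$, which means that $\omega_+\ge0$.

*Upper bound.* If $\mu=0$, then $\omega_+\le\omega\le1$. If $\mu>0$, then $\phi(r_+)\ge G(s)-vG'(s)^2\ge G(s+1)$, because $s$ is large. Hence $r_+\ge e^{-s-1}$ and $\omega_+\le1$.

Thus, for every large integer $j$, the orbit of $(e^{-4j},4j)$ satisfies $\omega_k\in[0,1]$ for all $k$, and both of its coordinates are monotone. If $\{s_k\}$ were bounded, the orbit would converge to a point with $r>0$. But (3.19) would then keep the steps bounded away from zero, a contradiction. So $s_k\to\infty$.

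Since $F$ is $4$-periodic in $s$, the orbit of $(e^{-4j},0)$ is a translate of this orbit and is also unbounded. For large $j$, the Jacobian $F'$ is $(1/v)$-Lipschitz on the strip $|r|\le e^{-4j}$. By the estimate (3.16), Algorithm 3.1 then accepts unit steps and generates the same sequence. □

## 4. Application to Feasibility Problem

Consider the system

$$g_i(x)\le0,\qquad i=1,\dots,m, \tag{4.1}$$

where the functions $g_i$ are continuously differentiable and possibly nonconvex. For $p\ge1$, it takes the form (1.1) with

$$F:=(g_1,\dots,g_m)^\top,\qquad h:=\tfrac1p\operatorname{dist}^p(\cdot,\mathbb R^m_-). \tag{4.2}$$

Hu, Li and Yang [11, Section 4] used two of these models. For $p=2$ the subproblems are differentiable, but the rate is linear and was proved only for large $v$. For $p=1$ the rate is quadratic, but the subproblems are nonsmooth. The next theorem shows that $p=3/2$ gives differentiable subproblems and a quadratic rate together, for any constant stepsize.

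Recall that the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a solution $\bar x$ of (4.1) if some $d$ satisfies $\langle\nabla g_i(\bar x),d\rangle<0$ for every $i$ with $g_i(\bar x)=0$.

**Theorem 4.1.** *Let $\bar x$ solve (4.1) and satisfy the MFCQ. Then $\bar x$ has a neighborhood, independent of $p\ge1$ and $v>0$, from which Algorithm 1.1 for (4.2) with $v_k\equiv v$ converges with finite length to a solution of (4.1). For $p=2$, the convergence is R-linear. If $F'$ is locally Lipschitz, the convergence is Q-quadratic for $1\le p\le3/2$, and of Q-order $1/(p-1)$ for $3/2<p<2$.*

*Proof.* Here $C=\mathbb R^m_-$ for every $p$. The cone $(C-F(\bar x))^\ominus$ consists of the vectors $\lambda\ge0$ supported on the active indices. By the MFCQ, $F'(\bar x)^\top\lambda\ne0$ for every nonzero such $\lambda$, so $\bar x$ is regular. Moreover, $C$ is a set of weak sharp minima of order $p$ with modulus $1/p$ at each of its points. Corollary 3.4, Remark 3.1 and Theorem 3.5 now give the conclusions. □

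**Remark 4.1.** All our results concern exact solutions of the subproblems (1.2). The inexact methods of [10, 11] are not covered.
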